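# Critical payoffs and the long run cost of p-hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Wang (2024), in which researchers are paid $P(I)$ for generating information $I$ and unnoticed p-hacking raises success probabilities by $\varepsilon$. Wang's conditions for and against learning cover bounded payoffs and very fast growing ones. We find the critical payoff that separates the two outcomes, including its leading constant. In particular, a payoff tolerates a little p-hacking in every research area exactly when $P(I)=O(e^I)$. Above the critical payoff we determine how often the false theory is favored, and find a second threshold at doubly exponential payoffs. Below it, the fraction of such periods vanishes with $\varepsilon$ at an explicit rate. Above it, the fraction tends to $1/2$, and for large enough payoffs it equals $1/2$ for every $\varepsilon>0$.

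## 1 Introduction

P-hacking is common (Head et al., 2015), and it changes the bias of published estimates (Cai, Pernoud and Xu, 2026). A separate question is whether a literature that contains a little p-hacking still arrives at the true theory.

Wang (2024) posed this question as a problem of mis-specified learning. Theory $A$ is true and theory $B$ is false. Each researcher picks a project and, if it succeeds, is paid $P(I)$, where $I$ measures how far it moves the public belief. Projects that give stronger evidence succeed less often. P-hacking adds $\varepsilon$ to every success probability, and readers ignore this.

Wang's main result (Theorems 3.6 and 3.7 there) says that learning fails for every $\varepsilon>0$ if $P$ grows fast enough, and survives small $\varepsilon$ if $P$ grows slowly enough. The slow payoffs exhibited there are the bounded ones. If a project with likelihood ratio $l$ succeeds under $B$ with probability of order $l^{-r}$, the fast ones are of order at least $e^{2(1+r)I}$. Linear pay, for example, is not covered. Nor does the result say how serious the failure is.

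We answer both questions. First, we construct the critical payoff $P_A^*$. In the example above it is asymptotic to an explicit constant times $I^re^{(1+r)I}$. Second, above $P_A^*$ we estimate the long run fraction $W(\varepsilon)$ of periods in which $B$ is favored. If the example has the same tail on both sides and $\log\log P(I)/I\to\beta$, then

$$
W(\varepsilon)=\varepsilon^{(1-\beta)\min\{1,\frac1{r(1+\beta)}\}+o(1)}\ \text{ if }\beta<1,\qquad W(\varepsilon)=\tfrac12\ \text{ for all }\varepsilon>0\text{ if }\beta>1 .
$$

The intuition is as follows. The critical payoff makes the best attack on a consensus exactly as attractive as a safe project. Above it, researchers choose attacks so strong that a success creates the opposite consensus, and higher rewards make that consensus deeper. A shallow false consensus is soon overturned by real evidence. Against a deep one, researchers attempt projects that almost never succeed without p-hacking. It then lasts as long as a true consensus does.

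Our first contribution is the sharp form of Wang's theorem. We also show that its positive half needs one further condition. Our second contribution is the size of the failure. Bohren and Hauser (2021) give conditions under which learning is robust to small mis-specification, and Frick, Iijima and Ishii (2023) show that slow learning can be destroyed by it. We borrow from the latter the idea of treating a power of the likelihood ratio as a supermartingale. Cycling under mis-specification goes back to Nyarko (1991). Li and Pei (2020) bound the frequency of mistakes in such cycles, and Dai, Chen and Qian (2026) classify belief dynamics in a two-model bandit. These last two papers fix the mis-specification and have finitely many actions. Our thresholds come from the choice among unboundedly strong projects as the mis-specification vanishes.

Section 2 gives the model and Section 3 the results. Section 4 locates the optimal projects, and Section 5 concludes. Longer proofs are in the appendices.

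## 2 Model

The model is Wang's. The true state is $A$, and $u\in(0,1)$ is the public probability of $A$. Project $l>0$ succeeds with probability $p_A(l)$ in state $A$ and $p_B(l)=lp_A(l)$ in state $B$. Put

$$
w=u+(1-u)l,\qquad q=\frac{(1-u)l}{w},\qquad \pi(u,l)=wp_A(l),\qquad I(u,l)=q\log l-\log w .
$$

Here $q$ is the probability of $B$ after a success, $\pi$ is the perceived success probability, and $I$ is the KL-divergence of the posterior from the prior. The researcher maximizes $EP(u,l)=P(I(u,l))\pi(u,l)$. The set of maximizers is $l^*(u)$, and a fixed rule selects one of them at each belief.

**Assumption 2.1.** For $i=A,B$, the function $p_i:(0,\infty)\to(0,1]$ is $C^1$ and vanishes at $0$ and $\infty$. There is $l_i\ne1$ with $p_i'>0$ on $(0,l_i)$ and $p_i'<0$ on $(l_i,\infty)$. The payoff $P$ is $C^1$ and strictly increasing on $[0,\infty)$, with $P(0)=c>0$.

This assumption holds throughout. It makes $l^*$ nonempty, compact-valued and upper hemicontinuous (Wang, Corollary 3.3). We will use $\partial I/\partial\log l=q(1-q)\log l$. For $l>1$ we have $I\le\log(l/w)=\log(q/(1-u))$, and hence

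$$
l\ge e^{I},\qquad 1-u\le e^{-I},\qquad \pi\le e^{-I}p_B(l).\tag{2.1}
$$

A researcher arrives in each period with probability $p\in(0,1)$. Write $a(l)=pp_A(l)$, $b(l)=pp_B(l)$ and $f=(1-b)/(1-a)$. If $l_t$ is the chosen project, the log odds $\lambda_t=\log\frac{1-u_t}{u_t}$ satisfy

$$
\lambda_{t+1}-\lambda_t=\begin{cases}\log l_t&\text{with probability }a(l_t)+p\varepsilon\quad\text{(success)},\\ \log f(l_t)&\text{otherwise}\quad\text{(failure)}.\end{cases}
$$

We take $0\le\varepsilon\le\bar\varepsilon$, where $a(l_A)+p\bar\varepsilon<1$. Learning is *complete* if $\lambda_t\to-\infty$. We generate the process from independent uniform variables $U_t$. A success is *spurious* if $U_t\le p\varepsilon$, and *genuine* if $p\varepsilon<U_t\le p\varepsilon+a(l_t)$.

**Condition (N).** The uninformative project is never optimal: $1\notin l^*(u)$ for all $u$.

The first order condition at $l=1$ is $up_A'(1)+(1-u)p_B'(1)=0$. So (N) is automatic unless $l_A<1<l_B$, and then it concerns a single belief. It is necessary for learning from every prior under every selection rule, since the belief stops moving once $l=1$ is chosen. This is the kind of trap found by McLennan (1984).

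The condition can fail for bounded payoffs. Take $p_A(l)=l^n/(1+l)^{2n+1}$ with $n\ge1$, $P(I)=c(2-e^{-I})\le ce^I$ and $u_0=1/2$. With $d=(l-1)/(l+1)$, Jensen's inequality gives $e^I\le1+d^2$, while $\pi$ is proportional to $(1-d^2)^n$. Thus $l=1$ is the unique optimum. Wang's Theorem 3.7 therefore needs such a condition too.

Wang also makes the following assumption. Our first theorem does not need it.

**Assumption 2.2.** As $x\to\infty$, each of $P(x)$, $p_A(x)$ and $p_A(1/x)$ is asymptotic to one of Hardy's L-functions (Appendix A).

We write $P\prec Q$ if $\limsup P/Q<1$, and $P\succ Q$ if $\liminf P/Q>1$.

## 3 Model Solution

When $u$ is close to $1$, the safe project $l_A$ earns about $v=cp_A(l_A)$. For $J>0$ define

$$
S(J)=\max\{\pi(u,l):\ 0<u<1,\ l>1,\ I(u,l)\ge J\},\qquad P_A^*(J)=\frac{v}{S(J)} .
$$

Thus $S(J)$ is the best chance of generating information $J$ against $A$. The researcher's problem is unchanged by the exchange $(A,B,u,l)\mapsto(B,A,1-u,1/l)$. We let $P_B^*$ be the mirror image of $P_A^*$ under this exchange.

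**Theorem 3.1.** Let $\Delta(J)=e^J\big(P(J)/P_A^*(J)-1\big)$.

1. Suppose $\Delta(J)\to-\infty$, which holds if $P\prec P_A^*$. For all sufficiently small $\varepsilon$, the probability of complete learning tends to $1$ as $u_0\to1$. Under (N), it equals $1$ for every prior.
2. Suppose $\Delta(J)\to+\infty$, which holds if $P\succ P_A^*$. For every $\varepsilon>0$ and every prior, complete learning has probability $0$.

The proof is in Appendix B. The theorem locates the threshold up to a relative error of order $e^{-J}$. Part 1 does not involve $P_B^*$, so unlike Wang's argument it allows the chosen projects to approach $0$.

**Corollary 3.2.**

1. Under Assumption 2.2, $\lim P/P_A^*$ exists in $[0,\infty]$. So Theorem 3.1 applies to every payoff not asymptotic to $P_A^*$.
2. If $p_B(yl)/p_B(l)\to y^{-r}$ as $l\to\infty$ for all $y>0$, where $r>0$, then
$$
P_A^*(J)\sim v\Big(\frac{e(1+r)}{r}\Big)^r\frac{e^J}{p_B(Je^J)} .
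$$
3. If $P(I)=O(e^I)$, then $P\prec P_A^*$ for every pair $(p_A,p_B)$. If $P$ is asymptotic to an L-function and is not $O(e^I)$, then $P\succ P_A^*$ for some pair satisfying Assumptions 2.1 and 2.2 and (N).

How much is lost above the threshold? Let $W(\varepsilon)$ be any limit point, as $T\to\infty$, of

$$
\frac1T\sum_{t<T}\Pr(u_t<1/2).
$$

Under (N), $W(0)=0$ for every payoff (Appendix B).

Under Assumption 2.2, choose L-functions $H_A,H_B$ with $p_B(e^x)\sim e^{-H_A(x)}$ and $p_A(e^{-x})\sim e^{-H_B(x)}$. For small $\varepsilon$, let $x_i$ be the large solution of $H_i(x_i)=\log(1/\varepsilon)$. It is the strength of evidence against $i$ at which p-hacking becomes as likely to deliver a success as honest work, when $i$ is false. For unbounded $P$, the following limits exist, possibly infinite:

$$
r_i=\lim_{x\to\infty}\frac{H_i(x)}x,\quad \alpha_i=\lim_{x\to\infty}\frac{\log H_i(x)}x,\quad \beta=\lim_{I\to\infty}\frac{\log\log P(I)}I,\quad \rho=\lim_{\varepsilon\to0}\frac{x_B}{x_A}.
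$$

**Assumption 3.3.** For $i=A,B$, we have $0<r_i\le\infty$ and $\alpha_i<\infty$.

This allows power tails, lognormal tails and tails like $\exp(-l^\alpha)$, and the two sides may differ. The second threshold is

$$
\beta^*=\alpha_A+(1+\alpha_B)\min\{1,\rho\}.
$$

**Theorem 3.4.** Let Assumptions 2.2 and 3.3 and (N) hold, and let $P\succ P_A^*$. The following hold for every prior.

1. If $P\prec P_B^*$, there is $C$ such that $\varepsilon/C\le W(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$ for small $\varepsilon$.
2. If $P\succ P_B^*$ and $\beta<\beta^*$, then $W(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and
$$
\log\frac1{W(\varepsilon)}\sim\min\Big\{r_B,\frac1{1+\beta}\Big\}\big[(1+\alpha_B)x_B-(\beta-\alpha_A)x_A\big].
$$
3. If $P\succ P_B^*$ and $\beta>\beta^*$, then $W(\varepsilon)\to1/2$ as $\varepsilon\downarrow0$.
4. If $\beta>1+\alpha_A+\alpha_B$, then $\Pr(u_t<1/2)\to1/2$ for every $\varepsilon>0$. Almost surely $\min\{u_t,1-u_t\}\to0$, and the fraction of periods with $u_t<1/2$ tends to $1/2$.

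The proof is in Appendix C. In cases 1 and 2, beliefs do not converge to the truth, yet they favor it almost all the time. In case 4 the literature becomes ever more confident while being no more accurate than a coin toss.

## 4 Location of $l^*$

The maximum defining $S$ ranges over beliefs, but a researcher cannot choose the belief. So $P_A^*$ might seem to understate the pay needed to induce an attack. It does not, because every belief near $1$ is a maximizer for some $J$.

**Lemma 4.1.** For every $J_0>0$ and every $u$ sufficiently close to $1$, there is $\hat l>1$ such that

$$
\hat J:=I(u,\hat l)\ge J_0,\qquad \pi(u,\hat l)=S(\hat J),\qquad u+(1-u)\hat l\ge\log\hat l .
$$

This determines when researchers attack. Part (a) below is Wang's Lemma 4.1.

**Proposition 4.2.** Let $u_n\to1$ and $l_n\in l^*(u_n)$.

- (a) If $(l_n)$ is bounded, then $l_n\to l_A$.
- (b) If $\Delta\to-\infty$, then $l_n\to l_A$.
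- (c) If $\Delta\to+\infty$, then $l_n\to\infty$.

**Proof.** Fix $M\ge1$. For $l\le M$ and $u\ge1/2$, the quantities $q$, $|w-1|$ and $I$ are $O(1-u)$. Hence

$$
|EP(u,l)-cp_A(l)|\le C_M(1-u).\tag{4.1}
$$

In particular $EP(u_n,l_n)\ge EP(u_n,l_A)\ge v-C(1-u_n)$. If $(l_n)$ is bounded, this forces $p_A(l_n)\to p_A(l_A)$, which proves (a).

For (b), suppose $l_n\to\infty$ along a subsequence. There $\pi\to0$, so $J_n=I(u_n,l_n)\to\infty$. Once $\Delta(J_n)<0$, (2.1) gives

$$
EP(u_n,l_n)\le P(J_n)S(J_n)=v+ve^{-J_n}\Delta(J_n)\le v+v(1-u_n)\Delta(J_n).
$$

This contradicts the lower bound, so (a) applies.

For (c), Lemma 4.1 gives projects with $\hat J_n\to\infty$ that earn

$$
v+ve^{-\hat J_n}\Delta(\hat J_n)\ge v+v(1-u_n)\Delta(\hat J_n).
$$

By (4.1), no subsequence of $(l_n)$ can be bounded. ∎

The next proposition says where a successful attack takes the belief. Put $k_i=(\beta-\alpha_i)/(1+\alpha_i)$.

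**Proposition 4.3.** Let Assumptions 2.2 and 3.3 hold, and let $P\succ P_i^*$. Suppose the log odds in favor of $i$ are $m$. Let $z_i(m)$ be the log odds against $i$ after the chosen project succeeds. Then $z_i(m)\to\infty$ and $z_i(m)/m\to k_i\in[0,\infty]$ as $m\to\infty$.

Lemma 4.1, Proposition 4.3 and Corollary 3.2 are proved in Appendix D.

## 5 Conclusion

Rewards for information cross two thresholds. Beyond the first, any p-hacking prevents convergence to the truth. Beyond the second, reducing p-hacking does not even make the literature right most of the time. Pay of order at most $e^I$ avoids both, and choosing it requires no knowledge of the success probabilities.

We have left some boundary cases undecided. Theorem 3.1 is silent when $\Delta$ tends to neither $+\infty$ nor $-\infty$. Theorem 3.4 omits $P\sim P_B^*$, $\beta=\beta^*$ and tails outside Assumption 3.3. A natural extension would let researchers anticipate their own p-hacking when they choose projects.

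## Appendix A. L-functions and limits

L-functions are built from the variable and constants by finitely many algebraic operations, logarithms and exponentials. They are closed under differentiation and are eventually monotone (Hardy, 1910). If $F$ is an L-function with $F(x)/x\to r\in(0,\infty]$, then

$$
F'(x)\to r,\qquad \lim\frac{\log F'(x)}x=\lim\frac{\log F(x)}x .\tag{A.1}
$$

Indeed, $F'$ and $(\log F')/x$ have limits, and integration identifies them.

We also use the o-minimality of $(\mathbb R,+,\cdot,<,\exp)$ (Wilkie, 1996). It implies that every function on a half-line that is first-order definable in this structure, with parameters, is eventually monotone (van den Dries, 1998, Chapter 3). L-functions and their inverses are definable, so $\rho$ exists.

Now replace $p_A$ by its L-function in the definition of $S$, and take the supremum. The result is definable. It is asymptotic to $S$, because all feasible projects satisfy $l\ge e^J$. Hence, under Assumption 2.2,

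$$
P/P_A^*\ \text{ is asymptotic to an eventually monotone function.}\tag{A.2}
$$

## Appendix B. Proof of Theorem 3.1

For $\theta\in(0,1)$, if project $l$ is chosen then

$$
E_t\,e^{\theta(\lambda_{t+1}-\lambda_t)}=\big[al^\theta+(1-a)f^\theta\big]+p\varepsilon(l^\theta-f^\theta).\tag{B.1}
$$

Since $al+(1-a)f=1$, strict concavity makes the bracket less than $1$ for $l\ne1$. For $l<1$ we have $f>1$, so (B.1) is less than $1$ for every $\varepsilon$.

Call a set of projects *moderate* if it lies in a compact subset of $(0,\infty)\setminus\{1\}$. On a moderate set, both possible steps of $\lambda$ are bounded and bounded away from zero. Also, (B.1) is at most a constant less than $1$ there for small $\varepsilon$. Under (N), the projects chosen on any bounded range of $\lambda$ form a moderate set.

*Part 1.* Assume (N). We claim that the optimal projects exceeding $1$ form a moderate set. Otherwise there are $l_n\in l^*(u_n)$ with $l_n>1$, with $l_n$ tending to $1$ or $\infty$, and with $u_n\to u\in[0,1]$. An interior $u$ is excluded by (N). If $u=1$, Proposition 4.2(b) gives $l_n\to l_A$. If $u=0$, the mirror image of Proposition 4.2(a) gives $l_n\to l_B$. Both are contradictions.

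So for small $\varepsilon$, $e^{\lambda_t/2}$ is a nonnegative supermartingale, and $\lambda_t$ converges almost surely in $[-\infty,\infty)$. A finite limit is impossible, because steps are bounded away from zero on bounded ranges. When $\varepsilon=0$, this argument applies to every payoff.

Without (N), use Proposition 4.2(b) to choose $R$ so that the projects chosen at $\lambda\le-R$ are moderate. Stop the process when it leaves this region. By the maximal inequality, it leaves with probability at most $e^{(\lambda_0+R)/2}$. Otherwise it tends to $-\infty$ as before.

*Part 2.* Given Proposition 4.2(c), this is Wang's Proposition C.1. Here is a short proof. On the event $\lambda_t\to-\infty$ we have $l_t\to\infty$. So failure steps tend to zero, and success steps eventually exceed $1$. Spurious successes have frequency $p\varepsilon$ almost surely. Hence $\liminf\lambda_t/t\ge p\varepsilon$ almost surely on that event, which must therefore be null. ∎

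## Appendix C. Proof of Theorem 3.4

Below, $\kappa$ and $C$ are positive constants that do not depend on $\varepsilon$ and may change between lines. Except in C.5, we assume that $\varepsilon$ is small and $\beta<\infty$.

### C.1 Runs of failures

Call $\{\lambda\le-R\}$ the $A$-zone, $\{\lambda\ge R\}$ the $B$-zone, and $m=|\lambda|$ the depth. Consider a side $i$ with $P\succ P_i^*$. Let $g_i(m)=\max\{a,b\}$ for the project chosen there at depth $m$. This is $b$ in the $A$-zone and $a$ in the $B$-zone. By Proposition 4.3, as $m\to\infty$,

$$
g_i(m)\sim p\,e^{-H_i(m+z_i(m))},\qquad \min\{a,b\}\le e^{-m}g_i(m),
$$

and a failure increases the depth by $(1+o(1))g_i(m)$.

Take $R\ge3$ so large that on $[R,\infty)$ we have $z_i>0$, $g_i\le1/8$ and $H_i'\ge\kappa$, and the failure step lies in $[g_i/2,2g_i]$. We may enlarge $R$ later, independently of $\varepsilon$. Along a run of failures through depths $m_0<m_1<\cdots$ in such a zone,

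$$
\sum_j\min\{a,b\}\le2\sum_je^{-m_j}(m_{j+1}-m_j)\le4e^{-m_0}.\tag{C.1}
$$

Fix a small $\eta>0$. For $i=A,B$ put $m_i=x_i/(1+k_i)$ and $m_i^\pm=(1\pm\eta)m_i$. Let $K=\lceil1/\varepsilon\rceil$ and $D=\{\lambda\le-m_A^-\}$.

**Lemma C.1.** As $\varepsilon\to0$:

- (a) If $P\succ P_i^*$, then $\sup_{m\ge m_i^+-1}g_i(m)=o(\varepsilon)$.
- (b) There is $T_\varepsilon=o(1/\varepsilon)$ such that $T_\varepsilon$ failures lead from any point of the $A$-zone into $D$.
- (c) If $P\succ P_B^*$, then from any belief $D$ is reached within $2K$ periods with probability at least $\kappa$.

**Proof.** The function $m+z_i(m)$ is locally bounded and asymptotic to $(1+k_i)m$. So it is at least $(1+\eta/2)x_i$ for $m\ge m_i^+-1$, and at most $(1-\eta/2)x_i$ for $R\le m\le m_i^-$. In the first range $g_i\le C\varepsilon e^{-\kappa x_i}$, and in the second $g_i\ge\kappa\varepsilon e^{\kappa x_i}$. This gives (a), and (b) with $T_\varepsilon=\lceil Cx_Ae^{-\kappa x_A}/\varepsilon\rceil$.

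For (c), starting in the $B$-zone, a success occurs within $K$ periods with probability at least $1-e^{-p}$. The first one makes $\lambda$ negative. On $(-R,R)$ the projects are moderate, so some outcome of probability at least $\kappa$ lowers $\lambda$ by at least $\kappa$. A bounded number of these outcomes leads to the $A$-zone. There, by (C.1), $T_\varepsilon$ consecutive failures have probability at least $1-4e^{-R}-p\varepsilon T_\varepsilon\ge1/2$. ∎

Upper bounds will come from the standard drift argument (Meyn and Tweedie, 1993). Suppose $V\ge0$ and

$$
E_tV(\lambda_{t+1})-V(\lambda_t)\le\delta_1-\delta_2\mathbf 1\{\lambda_t>-R\}\tag{C.2}
$$

with $\delta_1,\delta_2>0$. Each $\lambda_t$ takes finitely many values, so we may take expectations and sum. This gives $\limsup_T\frac1T\sum_{t<T}\Pr(\lambda_t>-R)\le\delta_1/\delta_2$.

### C.2 Proof of part 1

By (D.4) below, $\beta\le\alpha_B<\infty$. Choose $C_0$ with $\log(1+e^{z_A(m)/2})\le C_0m$ for $m\ge R$, and let

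$$
V(\lambda)=\log(1+e^{\lambda/2})+C_0\max\{-\lambda,m_A^+\}.
$$

The projects chosen on $\lambda>-R$ are moderate, by (N) and the mirror image of Proposition 4.2(b). There the second term of $V$ does not change in one step. By (B.1) and Jensen's inequality, the first term has drift at most $-\kappa$.

In the $A$-zone, Jensen's inequality shows that the first term would have nonpositive drift if $\varepsilon$ were $0$. So its drift is at most $p\varepsilon C_0m$. By Lemma C.1(a), the second term has drift at most $-p\varepsilon C_0\max\{m-m_A^+,0\}+o(\varepsilon)$.

Thus (C.2) holds with $\delta_1=C\varepsilon m_A^+$ and $\delta_2=\kappa$. Since $r_A>0$, we have $m_A^+=O(\log(1/\varepsilon))$, which proves the upper bound. It also shows that the process spends a fraction $1-o(1)$ of its time in the $A$-zone. The lower bound then follows from $\Pr(\lambda_{t+1}>0)\ge p\varepsilon\Pr(\lambda_t\le-R)$. ∎

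### C.3 Proof of part 2

The inequality $\beta<\beta^*$ implies

$$
k_Ak_B<1,\qquad \lim m_B/m_A>k_A.\tag{C.3}
$$

Let $\sigma=\min\{1,(1+k_B)r_B\}$. Since $r_B<\infty$ forces $\alpha_B=0$, the claim can be written as

$$
\log(1/W)\sim\sigma(m_B-k_Am_A).\tag{C.4}
$$

By (C.3), $m_A=O(m_B)$ and the right side has the order of $m_B$. So errors that are arbitrarily small multiples of $m_B$ can be ignored.

**Upper bound.** Fix $\theta\in(0,\sigma)$ and $k>k_A$ with $kk_B<1$. Take $R$ large enough that $z_A(m)\le km$ for $m\ge R$. Set

$$
V(\lambda)=e^{\theta\lambda}+e^{\theta k\max\{-\lambda,m_A^+\}},\qquad Z=e^{\theta km_A^+},\qquad Y=\varepsilon e^{\theta m_B^-}.
$$

We bound the drift of $V$ in four regions.

*The $B$-zone.* Here $V=e^{\theta m}+Z$. A success has probability $g_B(m)+p\varepsilon$ and leaves $V\le Z+1+e^{\theta kz_B(m)}=Z+o(e^{\theta m})$. A failure raises $V$ by $(\theta+o(1))g_B(m)e^{\theta m}$. These errors refer to $m\to\infty$ and do not depend on $\varepsilon$. As $\theta<1$, for large $R$ the drift is at most $-\kappa e^{\theta m}(g_B(m)+\varepsilon)$. Moreover,

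$$
e^{\theta m}(g_B(m)+\varepsilon)\ge\kappa Y\qquad(m\ge R).\tag{C.5}
$$

This is clear for $m\ge m_B^-$. For $m\le m_B^-$, put $\mu=(1+k_B)/(1-\eta)$. If $R$ is large, then $g_B(m)\ge\kappa e^{-H_B(\mu m)}$, and $\theta m-H_B(\mu m)$ decreases on $[R,\infty)$ because $\theta<\mu r_B$. Its value at $m_B^-$ is $\log Y$, which proves (C.5).

*The interval $(-R,R)$.* The second term of $V$ does not change in one step, so (B.1) bounds the drift by $-\kappa$. Taking $m=R$ in (C.5) shows that $Y$ is bounded. Hence the drift is again at most $-\kappa Y$.

*The $A$-zone with $m\le m_A^++1$.* By (B.1), the first term has drift at most $p\varepsilon e^{\theta z_A(m)}\le C\varepsilon Z$. The second can rise only through a failure at depth at least $m_A^+-1$. By Lemma C.1(a), it then rises by $o(\varepsilon)Z$.

*The $A$-zone with $m>m_A^++1$.* A success has probability at least $p\varepsilon$ and changes $V$ by $e^{\theta z_A(m)}+Z-e^{\theta km}\le-\kappa e^{\theta km}$. A failure raises $V$ by at most $o(\varepsilon)e^{\theta km}$. So the drift is negative.

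Thus (C.2) holds with $\delta_1=C\varepsilon Z$ and $\delta_2=\kappa Y$, and

$$
W\le C\exp\big(-\theta(m_B^--km_A^+)\big).\tag{C.6}
$$

**Lower bound.** Put $n_0=(1-\eta)k_Am_A^-$, which is less than $m_B$. Start from any belief. With probability at least $\kappa$, the process reaches $D$ within $2K$ periods and has a success within $K$ more. By Proposition 4.3, the first such success lands in the $B$-zone at some depth $n\ge n_0$.

Let $n'$ be the depth reached from $n$ by $j\le K$ failures. Along this run $e^{n'-n}=\prod(1-b)/\prod(1-a)$. By (C.1), the run has probability

$$
\prod(1-a-p\varepsilon)\ge(1-2p\varepsilon)^Ke^{-(n'-n)}\prod(1-b)\ge\kappa e^{-(n'-n)}.
$$

Suppose $n'-n\le h$ for all $n\ge\max\{n_0,R\}$. Then every block of $4K+1$ periods contains, in conditional expectation, at least $\kappa je^{-h}$ periods with $\lambda>0$. So $W\ge\kappa\varepsilon je^{-h}$.

If $\sigma=1$, take $j=K$. Lemma C.1(a) gives $n'\le\max\{n,m_B^+\}+1$, so

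$$
W\ge\kappa e^{-(m_B^+-n_0)}.\tag{C.7}
$$

If $\sigma<1$, then $\log(1/\varepsilon)\sim\sigma m_B$. For large $R$ we also have $g_B(m)\le e^{-(1-\eta)\sigma m}$ in the $B$-zone. Take $j=\lfloor e^{(1-\eta)\sigma n_0}\rfloor\le K$. Then $n'-n\le2$, so

$$
W\ge\kappa\varepsilon e^{(1-\eta)\sigma n_0}.\tag{C.8}
$$

In (C.6)–(C.8), let $\varepsilon\to0$, and then let $\eta\downarrow0$, $\theta\uparrow\sigma$ and $k\downarrow k_A$. This gives (C.4). ∎

### C.4 Proof of part 3

By part 4, proved below, we may assume $\beta\le1+\alpha_A+\alpha_B$. Then $\beta>\beta^*$ gives $\lim m_B/m_A<k_A$. Choose $\eta$ so small that, for small $\varepsilon$, every success from $D$ lands in the $B$-zone at depth at least $m_B^+$.

Fix an integer $M$, start anywhere in $D$, and consider $3MK$ periods. The probability that two spurious successes are at most $T_\varepsilon$ apart is at most $3MKT_\varepsilon(p\varepsilon)^2=o(1)$. Condition on their times, and suppose that no two are this close.

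Consider the path that has only these successes. By Lemma C.1(b), it moves from $D$ to depth at least $m_B^+$ in the $B$-zone, then to the $A$-zone, and back into $D$ before the next success. Each of its stays in the $A$-zone starts at depth at least

$$
d_\varepsilon=\min\Big\{m_A^-,\inf_{m\ge m_B^+}z_B(m)\Big\}\to\infty .
$$

Let $N$ be the number of spurious successes. By (C.1) and Lemma C.1(a), the sum of $a(l_t)$ along this path is at most $4(N+1)e^{-d_\varepsilon}+3MK\,o(\varepsilon)$. The conditional probability of any genuine success is at most this sum divided by $1-p\varepsilon$.

Since $EN\le CM$, with probability $1-o(1)$ the sign of $\lambda$ changes exactly at the spurious successes. Their count is binomial. So, uniformly over starting points in $D$ and $t\le3MK$,

$$
\Pr(\lambda_t>0)=\tfrac12\big(1-(1-2p\varepsilon)^t\big)+o(1).
$$

By Lemma C.1(c), from any belief $D$ is reached by time $2MK$ with probability at least $1-(1-\kappa)^M$. Hence

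$$
\big|\Pr(\lambda_{3MK}>0)-\tfrac12\big|\le(1-\kappa)^M+e^{-2pM}+o(1)
$$

uniformly in the prior. By the Markov property, the same bound holds at every later time. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

### C.5 Proof of part 4

Fix any $\varepsilon\in(0,\bar\varepsilon]$. By (D.4), $P\succ P_i^*$ on both sides, and the hypothesis gives $k_Ak_B>1$. Choose finite $k_i'\in(0,k_i)$ with $\gamma=\sqrt{k_A'k_B'}>1$. Let $\|\lambda\|=\sqrt{k_i'}\,|\lambda|$, where $i$ is the favored state.

By Proposition 4.3, there is $R'$ with the following property. When $\|\lambda\|\ge R'$, a failure keeps the sign of $\lambda$ and raises $\|\lambda\|$, while a success reverses the sign and multiplies $\|\lambda\|$ by at least $\gamma$. So this region is absorbing.

It is reached almost surely. Indeed, its complement is bounded, and as in Lemma C.1(c) the process leaves a bounded set within a fixed time with probability bounded below. There are infinitely many successes, so $|\lambda_t|\to\infty$ and $a(l_t)\to0$ almost surely.

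Let $\xi_t=1$ if $\lambda_t>0$, and $\xi_t=-1$ otherwise. Then

$$
E_t\xi_{t+1}=(1-2p\varepsilon)\xi_t+\delta_t,
$$

where $\delta_t$ is bounded and tends to $0$ almost surely. Since $|1-2p\varepsilon|<1$, taking expectations gives $E\xi_t\to0$. Summing over $t$ and using the strong law for bounded martingale differences gives $\frac1T\sum_{t<T}\xi_t\to0$ almost surely. ∎

## Appendix D. Remaining proofs

### D.1 Computing $S$

For $l>1$ let $X=X(l)=l\log l/(l-1)$. This function is strictly increasing, with $1<X<l$ and $0<X-\log l\to0$ as $l\to\infty$. As $u$ falls from $1$ to $0$, $w$ rises from $1$ to $l$, and

$$
I=X(1-1/w)-\log w .
$$

As a function of $w$, this increases up to $w=X$ and then decreases to $0$. So project $l$ can generate information $J$ exactly when $X-1-\log X\ge J$. Write this as $l\ge\underline l(J)$. The function $\underline l$ is continuous and increasing, and $\log\underline l(J)\sim J$.

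For $l\ge\underline l(J)$, the best feasible $w$ is the root $w(J,l)\in[X,l)$ of $I=J$. The ratio $s=X/w(J,l)\in(0,1]$ solves

$$
s-\log s=X-\log X-J.\tag{D.1}
$$

So $s$ is continuous in $(J,l)$, and it decreases strictly from $1$ to $0$ as $l$ increases. Since $\log w=X-s-J$,

$$
S(J)=\max_{l\ge\underline l(J)}w(J,l)p_A(l)=e^{-J}\max_{l\ge\underline l(J)}e^{X-\log l-s}p_B(l).\tag{D.2}
$$

We have $wp_A\le p_B\to0$. By the maximum theorem, the set $\Lambda(J)$ of maximizers is nonempty, compact and upper hemicontinuous in $J$.

Taking $l=\underline l(J)$ in (D.2), and using (2.1), we obtain for large $J$

$$
e^{-1}p_B(\underline l(J))\le e^JS(J)\le p_B(e^J).\tag{D.3}
$$

Hence $P_A^*(J)e^{-J}\to\infty$. Under Assumptions 2.2 and 3.3, (D.3) and its mirror image give

$$
\log\log P_i^*(J)/J\to\alpha_i.\tag{D.4}
$$

### D.2 Proofs for Section 4

**Proof of Lemma 4.1.** We first show that maximizers increase with $J$, by the increasing differences argument of Topkis (1978). By (D.1), $\partial_J\log w(J,l)=-1/(1-s)$ when $s<1$, and this is strictly increasing in $l$.

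Let $J<J'$, $l\in\Lambda(J)$ and $l'\in\Lambda(J')$, and suppose $l'<l$. Then both projects are feasible at both levels, and

$$
\frac{w(J',l)}{w(J,l)}>\frac{w(J',l')}{w(J,l')} .
$$

Since $l$ is at least as good as $l'$ at $J$, it is strictly better at $J'$. This is a contradiction, so $l\le l'$.

Let $u(J,l)$ be the belief corresponding to $w(J,l)$. It is the least $u$ with $I(u,l)\ge J$. As $I$ increases in $l>1$, $u(J,l)$ is nonincreasing in $l$.

Take any $u\in(0,1)$ that exceeds $u(J_0,l)$ for all $l\in\Lambda(J_0)$. The set

$$
\{J\ge J_0:\ u(J,l)\ge u\text{ for some }l\in\Lambda(J)\}
$$

is closed and omits $J_0$. By (2.1) it is nonempty. Let $\hat J$ be its minimum, attained with $\hat l\in\Lambda(\hat J)$. Take $J_n\uparrow\hat J$ strictly and $l_n\in\Lambda(J_n)$. Then $l_n$ increases to some $l'\le\hat l$, and

$$
u\ge\lim u(J_n,l_n)=u(\hat J,l')\ge u(\hat J,\hat l)\ge u .
$$

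So $u=u(\hat J,\hat l)$, which gives the first two claims. The third follows from $w(\hat J,\hat l)\ge X(\hat l)>\log\hat l$. ∎

**Proof of Proposition 4.3.** By symmetry take $i=A$. Let $l=e^x$ be the chosen project, so that $z=x-m$ and $w=u(1+e^z)$. By Proposition 4.2, $l\to\infty$. Since $\pi\to0$ and $EP(u,l)\ge cp_A(1)$, also $J=I(u,l)\to\infty$.

*Step 1: $z\to\infty$.* Otherwise $w$ is bounded along a sequence. Take $\hat l$ from Lemma 4.1 with $\hat J\to\infty$. Its value of $w$ tends to infinity, so eventually $l<\hat l$ and $J<\hat J$.

Let $Q=P/P_A^*$. By (A.2), $Q$ either has a finite positive limit or is asymptotic to an increasing function. So $Q(J)\le(1+o(1))Q(\hat J)$.

Project $l$ generates its greatest information at the belief where $w=X(l)$. Therefore $S(J)\ge X(l)p_A(l)$, and

$$
EP(u,l)=vQ(J)\frac{\pi(u,l)}{S(J)}\le vQ(J)\frac{w}{X(l)}=o\big(vQ(\hat J)\big).
$$

But $vQ(\hat J)=EP(u,\hat l)$, which contradicts optimality.

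*Step 2: the size of $z$.* Consider projects $e^y$ with $|y-x|\le1$. By Step 1, uniformly over them,

$$
q\to1,\qquad I=qm+O(1)\sim m,\qquad \partial I/\partial y=q(1-q)y\asymp xe^{-z}.
$$

Let $G$ be an L-function with $P\sim e^G$. Since $\pi=(1-u)p_B/q$,

$$
\log EP(u,e^y)=\log(1-u)+G(I(u,e^y))-H_A(y)+o(1).
$$

By (D.3), $G(J)\ge J$ eventually, so (A.1) applies to both $G$ and $H_A$. Suppose $\beta<\infty$. On each of $[x-1,x]$ and $[x,x+1]$, the increment of $G(I)$ is $\exp(\beta m-z+o(x))$, where we use $m\le x$. The increment of $H_A$ is $\exp(\alpha_Ax+o(x))$. It is also bounded away from zero, so it absorbs the $o(1)$ above.

By optimality of $x$, the first increment is at most twice the second on $[x,x+1]$, and at least half the second on $[x-1,x]$. Hence $\beta m-z=\alpha_Ax+o(x)$. Substituting $z=x-m$ gives

$$
\frac xm\to\frac{1+\beta}{1+\alpha_A}=1+k_A .
$$

If $\beta=\infty$, the comparison on $[x,x+1]$ gives $\beta'm-z\le\alpha_Ax+o(x)$ for every finite $\beta'$. So $x/m\to\infty$. ∎

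### D.3 Proof of Corollary 3.2

Part 1 follows from (A.2).

For part 2, use $s$ as the variable in (D.2), and fix $\delta\in(0,1)$. Uniformly for $s\in[\delta,1]$, (D.1) gives $X\sim J$ and $l\sim Je^Je^s/s$. The convergence $p_B(yl)/p_B(l)\to y^{-r}$ is locally uniform, because $p_B$ is eventually monotone. So, uniformly on $[\delta,1]$,

$$
\frac{e^{X-\log l-s}p_B(l)}{p_B(Je^J)}\to s^re^{-(1+r)s}.
$$

For $s<\delta$, the same ratio is at most $\delta^r+o(1)$ by monotonicity of $p_B$. The limit function is largest at $s=r/(1+r)$, where it equals $\big(r/(e(1+r))\big)^r$. Letting $\delta\to0$ gives the formula.

The first half of part 3 follows from $P_A^*(J)e^{-J}\to\infty$. For the second half, let $P\sim L$ with $L$ an L-function. Then $L(J)e^{-J}\to\infty$. On a half-line $[l_0,\infty)$ define

$$
p_B(e^{2J})=\big(L(J)e^{-J}\big)^{-1/2},
$$

with $l_0>1$ so large that $p_B'<0$ there. Extend $p_B$ so that its elasticity $lp_B'/p_B$ is continuous, equals $2$ on $(0,1]$, and is strictly decreasing on $[1,l_0]$. Put $p_A=p_B/l$, and rescale both by a common factor to be less than $1$.

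The assumptions hold with $1<l_A<l_B$, so (N) holds too. By (D.3), for large $J$,

$$
\frac{P(J)}{P_A^*(J)}\ge\frac{P(J)e^{-J}p_B(e^{2J})}{ev}\to\infty .\qquad∎
$$
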